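\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}\def\YY{\mathbb{Y}}\def\UU{\mathbb{U}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}\def\cO{\mathcal{O}}\def\cQ{\mathcal{Q}}\def\cY{\mathcal{Y}}
\def\ep{\epsilon}\def\one{\mathbf{1}}\def\sN{\mathsf{N}}

\begin{document}

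\title[Maximum principle with fractional observation noise]{The Global Maximum Principle for Partially Observed Systems with Fractional Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove global maximum principles for partially observed systems driven by a Brownian motion and a fractional Brownian motion with Hurst parameter $H>1/4$, when the sensor noise is an independent fractional Brownian motion with parameter $K$. The control enters the drift, the Brownian diffusion and the sensor. The fractional coefficient of the state is smooth and uncontrolled. It is either linear, or bounded together with its derivatives and the other state coefficients.

For $K\le 1/2$ and a bounded sensor function or control domain, we obtain an inequality of Peng's type conditioned on the actual observation. The case $K=1/2$ extends the theorem of Zheng and Hu and needs no nilpotency. For $1/2<K<H+1/2$ we assume a bounded control domain, a smooth sensor whose output is seen directly, and variation and integrability conditions on the sensor control. Then a stronger principle holds: the sensor term leaves the Hamiltonian, and the inequality is conditioned on a larger $\sigma$-field, which may contain the entire hidden state. An example shows that this stronger principle fails for every $K\le1/2$.
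\end{abstract}

\maketitle

\section{Introduction and problem formulation}

Fix a horizon $T>0$ and three independent noises: a Brownian motion $W$ in $\RR^{k_1}$, a fractional Brownian motion (fBm) $B$ in $\RR^{m_1}$ with Hurst parameter $H\in(1/4,1)$, and an fBm $N$ in $\RR^{k_2}$ with Hurst parameter $K\in(0,1)$. A control $u$ takes values in a nonempty set $U\subset\RR^d$, which need not be convex. It steers the state
\begin{equation}\label{state}
dX^u_t=b(t,X^u_t,u_t)\,dt+\sum_{j=1}^{k_1}\sigma^j(t,X^u_t,u_t)\,dW^j_t+\sum_{j=1}^{m_1}V_j(t,X^u_t)\,dB^j_t,\qquad X_0^u=x_0\in\RR^n .
\end{equation}
The integral against $W$ is It\^o's, and the one against $B$ is pathwise (see Section~\ref{s.transform}). The state is hidden. A sensor produces
\begin{equation}\label{sensor}
dZ_t=h(t,X^u_t,u_t)\,dt+dN_t,\qquad Z_0=0,
\end{equation}
and the controller sees either $Z$ or a further corrupted version of it. An example, for $K=1/2$, is
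\begin{equation}\label{xi}
d\xi_t=\sum_{j=1}^{m_2}C_j(t)\xi_t\,d\tilde B^j_t+D(t)\,dZ_t,\qquad \xi_0=0,
\end{equation}
where $\tilde B$ is another independent fBm with parameter $H$, the $C_j$ are smooth and $D$ is bounded. We write $\YY=(\cY_t)$ for the information of the controller and minimize
\begin{equation}\label{cost}
J(u)=\EE\Big[\Phi(X^u_T)+\int_0^Tf(t,X^u_t,u_t)\,dt\Big]
\end{equation}
over $\YY$-adapted controls. Section~\ref{s.weak} gives the precise weak formulation, in which $\YY$ does not depend on $u$. The following assumptions are in force throughout.

\begin{enumerate}
\item[{\bf(H1)}] Either (i) $V_j(t,x)=A_j(t)x$ with smooth matrices $A_j$, or (ii) the $V_j$ are smooth and bounded with all their derivatives, and $b,\sigma$ are bounded.

\item[{\bf(H2)}] The functions $b,\sigma,h,f,\Phi$ are Borel, and $C^2$ in $x$. The derivatives $b_x,b_{xx},\sigma_x,\sigma_{xx}$ are bounded, and $|b|+|\sigma|\le C(1+|x|+|u|)$. Uniformly in the remaining variables, $f,f_x,f_{xx}$ have polynomial growth in $(x,u)$, and $h,h_x,h_{xx},\Phi,\Phi_x,\Phi_{xx}$ have polynomial growth in $x$. At least one of $h$ and $U$ is bounded.

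\item[{\bf(H3)}] (Assumed only when $K>1/2$.) We have $K<H+1/2$, the set $U$ is bounded, and $b,\sigma,f$ are continuous in $u$. Moreover $h(t,x,u)=h_0(t,x,\pi u)$, where $\pi$ is a linear map and $h_0$ is $C^3$ in all its variables, with derivatives of polynomial growth. We fix $\alpha$ with
\[
\max\{2,1/H\}<\alpha<1/(K-\tfrac12).
\]
\end{enumerate}
In (H3), $\pi u$ is the part of the control that acts on the sensor. One may take $\pi$ to be the identity, and $\pi=0$ describes an uncontrolled sensor. Conditions and factors that involve $\pi$ or $\alpha$ are to be ignored when $K\le1/2$.

For Brownian systems with full information the global maximum principle is due to Peng \cite{Pe}. Partial observation was treated by Li and Tang \cite{LT} and Tang \cite{Ta}; see \cite{WY} for a recent version in infinite dimensions. Maximum principles with fBm in the state go back at least to \cite{HHS,BJ}. Horst and Zhang \cite{HZ} studied systems with an affine rough coefficient. Friz, Horst, Theodorakopoulos and Zhang \cite{FHTZ} then proved Peng's principle for nonlinear rough coefficients, which may be random and less smooth than ours. In these two papers the rough path is frozen, its H\"older exponent exceeds $1/3$, and there is no observation equation. For a fractional sensor noise, Kleptsyna, Le Breton and Viot \cite{KLV} solved the linear-quadratic regulator problem, and nonlinear filtering is studied in \cite{CCI} and the works cited there. We know of no global maximum principle for such a sensor.

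The closest work, and our starting point, is that of Zheng and Hu \cite[Theorems 7.4 and 7.8]{ZH}. They consider \eqref{state}--\eqref{cost} with $K=1/2$, bounded $h$, $H>1/3$ and linear $V_j$, and they assume that the families $(A_j)$ and $(C_j)$ are nilpotent. Their theorems concern controls adapted to a transform of $\xi$ that is built from the unobserved noise $\tilde B$. For $H<1/2$ they freeze the fractional paths. Although an fBm appears in \eqref{xi}, their change of measure acts on the nondegenerate Brownian noise in the sensor.

We remove the need for this Brownian noise, and we find that the form of the maximum principle changes at $K=1/2$. Under (H1)--(H3) the results are as follows.
\begin{enumerate}
\item[(a)] For every $K\in(0,1/2]$, an optimal control satisfies an inequality of Peng's type conditioned on $\cY_t$ (Theorem~\ref{t.main1}). For $K<1/2$ the multiplier of $h$ is the adapted projection of a weighted backward fractional integral of the classical multiplier. For $K=1/2$ this extends \cite{ZH} to $H>1/4$, to arbitrary matrices, to the nonlinear coefficients of (H1)(ii), and to the filtration of $\xi$ itself. The cost is averaged over all the noises for every $H$. The theorem also covers $K>1/2$ when the sensor is uncontrolled.

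\item[(b)] Let $K>1/2$, let $Z$ be observed, and let the optimal control be admissible in the sense of Definition~\ref{d.adm}, which requires finite $\alpha$-variation of $\pi u$. Then the inequality holds with no sensor term in the Hamiltonian. Moreover it holds conditionally on the observations \emph{and on the noiseless differences} $h(r,X_r,v)-h(r,X_r,v')$, where $r\le t$ and $v,v'\in U$ (Theorem~\ref{t.main2}). If these differences determine the state, the conditioning includes its whole past.

\item[(c)] The threshold is exact. In one example, the conclusion of (b) fails at an optimal control for each $K\le1/2$, while for $K>1/2$ it excludes a control that satisfies the inequality conditioned on $\cY_t$ (Proposition~\ref{p.example}).
\end{enumerate}

There are two difficulties. First, for $K\ne1/2$ the likelihood depends nonlocally on the state, so it cannot be adjoined as one more state variable as in \cite{LT,ZH}. We treat the variations of the cost as a linear and a quadratic form on paths. The first adjoint is defined by duality, as in \cite{Pe}, and paths are measured in variation norm, whose suitability for spikes is also used in \cite{FHTZ}. Second, a spike of length $\ep$ in $h$ has Cameron--Martin norm of order $\ep^{1-K}$. For $K>1/2$ this is too large for the usual expansion. We show that rapid switching on a small set of times then reveals the differences of $h$, so that the spike can be removed from the observation. Switching to suppress low-frequency noise is a classical measurement technique \cite{Di}.

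Section~\ref{s.prelim} collects the preliminary estimates. Section~\ref{s.transform} removes the integral against $B$, and Section~\ref{s.weak} formulates the control problem. The maximum principles are in Section~\ref{s.mp}. The expansion of the cost and the identification of the adjoint equations are proved in the appendix.

\section{Preliminaries}\label{s.prelim}

\subsection{The reference space and some norms}
Let $(\Omega,\cF,\QQ)$ be a complete probability space carrying Brownian motions $W$ in $\RR^{k_1}$ and $\zeta$ in $\RR^{k_2}$, and a $\sigma$-field $\cB$, all three independent. The process $B$, and any further noise such as $\tilde B$, is $\cB$-measurable. Let $\FF=(\cF_t)$ be the augmentation of $\cB\vee\sigma(W_r,\zeta_r:r\le t)$. This filtration is right-continuous, and $(W,\zeta)$ has the martingale representation property in it. We call a probability $\PP$ \emph{regular} if it is equivalent to $\QQ$, agrees with $\QQ$ on $\cF_0$, and makes $W$ an $\FF$-Brownian motion.

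For a function $g$ on $[0,T]$, let $|g|_m$ be its $L^m(0,T)$ norm. Put
\[
\|g\|=\sup_t|g_t|\quad (K\le\tfrac12),\qquad
\|g\|=\sup_t|g_t|+\sup_{t_0<\dots<t_l}\Big(\sum_i|g_{t_{i+1}}-g_{t_i}|^\alpha\Big)^{1/\alpha}\quad(K>\tfrac12).
\]
In both cases $\|gg'\|\le C\|g\|\|g'\|$. Since $\alpha>2$, the inequalities of Burkholder--Davis--Gundy and L\'epingle \cite{Le} give
\begin{equation}\label{lep}
\EE\|M\|^m\le C_m\EE\langle M\rangle_T^{m/2},\qquad m\ge1,
\end{equation}
for continuous local martingales with $M_0=0$.

For random variables depending on a small parameter $\ep$, the symbols $O(\ep^a)$ and $o(\ep^a)$ refer to the norm of $L^m(\Omega)$ \emph{for every finite $m$}. By H\"older's inequality they obey the usual product rules. A family that is $O(1)$ and tends to zero in probability is $o(1)$. Finally, $\cE(M)=\exp(M_T-\frac12\langle M\rangle_T)$.

\subsection{The Girsanov operator}
Put $s=K-\frac12$. Let $\mathsf k$ be the Molchan--Golosov kernel, so that
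\[
Z_t=\int_0^t\mathsf k(t,r)\,d\zeta_r
\]
is a standard fBm with parameter $K$ under $\QQ$. Its augmented filtration is denoted by $\FF^Z=(\cF^Z_t)$. By \cite{DU,NO}, there is a constant $c_K>0$ such that, for smooth $g$,
\begin{equation}\label{inv}
\int_0^t\mathsf k(t,r)\,\cK g(r)\,dr=\int_0^tg(r)\,dr,\qquad\text{where }\ \cK g=c_K\,t^sD^s_{0+}(t^{-s}g).
\end{equation}
Here $D^s_{0+}$ is the Riemann--Liouville derivative, which is a fractional integral when $s<0$. Thus $\cK g=g$ for $s=0$, and, with constants $c,c',c''$ depending on $K$,
\begin{align}
\cK g(t)&=c\int_0^t(t/r)^s(t-r)^{-1-s}g(r)\,dr&&(s<0),\label{Kneg}\\
\cK g(t)&=c't^{-s}g(t)+c''\int_0^t(t/r)^s\,\frac{g(t)-g(r)}{(t-r)^{1+s}}\,dr&&(s>0).\label{Kpos}
\end{align}
We use these formulas to define $\cK g$ for nonsmooth $g$. The operator is causal: $\cK g(t)$ depends only on $g|_{[0,t]}$.

\begin{lemma}\label{l.K}
If $K\le1/2$, then $\cK$ is bounded on $L^2(0,T)$. If $K<1/2$, it is also bounded from $L^{m_0}(0,T)$ to $L^2(0,T)$ for some $m_0\in(1,2)$. In all cases there is $\vartheta\in(0,1]$ such that
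\begin{equation}\label{interp}
|\cK g|_2\le C\|g\|^{1-\vartheta}|g|_2^{\vartheta},
\end{equation}
and the integral identity in \eqref{inv} holds whenever $\|g\|<\infty$.
\end{lemma}

\begin{proof}
For $s<0$ we have $(t/r)^s\le1$ in \eqref{Kneg}, and $t^{-1-s}$ belongs to $L^m(0,T)$ for some $m>1$. Young's convolution inequality gives the first two claims. In particular \eqref{interp} holds with $\vartheta=1$ when $s\le0$.

Let $s>0$. Choose $\vartheta\in(0,1)$ with $(1-\vartheta)/\alpha>s$, and put $m=2/\vartheta$. Then $s+1/m<1/2$. The first term of \eqref{Kpos} and the integral over $r<t/2$ are together bounded by
\[
Ct^{-s}|g(t)|+\frac Ct\int_0^tr^{-s}|g(r)|\,dr\le Ct^{-s}|g(t)|+Ct^{-s-1/m}|g|_m .
\]
The $L^2$ norm of this is at most $C|g|_m\le C\|g\|^{1-\vartheta}|g|_2^\vartheta$. By Minkowski's inequality, the integral over $r>t/2$ has $L^2$ norm at most $C\int_0^T\mathsf d(a)a^{-1-s}da$, where $\mathsf d(a)$ is the norm of $g-g(\cdot-a)$ in $L^2(a,T)$. Summing along arithmetic progressions of step $a$ gives $\int_a^T|g(t)-g(t-a)|^\alpha dt\le a\|g\|^\alpha$. Hence
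\[
\mathsf d(a)\le\min\{Ca^{1/\alpha}\|g\|,\,2|g|_2\}\le Ca^{(1-\vartheta)/\alpha}\|g\|^{1-\vartheta}|g|_2^\vartheta,
\]
and \eqref{interp} follows.

For the last claim, extend $g$ by constants outside $[0,T]$ and mollify it. The approximations are bounded in $\|\cdot\|$ and converge in $L^2$. By \eqref{interp} we can pass to the limit in \eqref{inv}.
\end{proof}

\subsection{The flow of the fractional part}
Fix $\alpha_0>1/H$ close to $1/H$, with $\alpha_0\le\alpha$. Let $\mathbf B$ be the geometric rough path over $B$ obtained from dyadic approximations \cite{CQ}. For $H>1/2$ it is just $B$. Put
\[
\varpi(r,t)=\|\mathbf B\|^{\alpha_0}_{\alpha_0\text{-var};[r,t]}+(t-r),
\]
which is superadditive. Let $\phi_{r,t}$ be the flow of $dx=\sum_jV_j(t,x)\,d\mathbf B^j$, and set $\phi_t=\phi_{0,t}$ and $\psi_t=\phi_t^{-1}$. We use two known facts.

\begin{enumerate}
\item[(F1)] If $\|\mathbf B\|_{\alpha_0\text{-var};[r,t]}\le1$, then $\phi_{r,t}$ is a smooth diffeomorphism. The derivatives of orders $1,\dots,4$ of $\phi_{r,t}$ and $\phi_{r,t}^{-1}$ are bounded by a deterministic constant $C$, and
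\[
|D^i(\phi_{r,t}-\mathrm{id})(y)|\le C(1+|y|)\varpi(r,t)^{1/\alpha_0},\qquad i=0,1,2.
\]
\item[(F2)] There is a $\cB$-measurable partition $0=\tau_0<\dots<\tau_{\sN}=T$ with $\|\mathbf B\|_{\alpha_0\text{-var};[\tau_k,\tau_{k+1}]}\le1$ for all $k$, and $\EE^\QQ e^{c\sN}<\infty$ for all $c$.
\end{enumerate}
Under (H1)(ii), fact (F1) is the flow theorem \cite[Proposition 11.11]{FV}, combined with the increment bound \cite[Theorem 10.14]{FV} for the flow and its derivatives; time is added as a coordinate. Under (H1)(i), the flow and its inverse solve linear equations driven by $\sum_j\int A_j\,d\mathbf B^j$, and \cite[Theorems 10.47 and 10.53]{FV} apply. For $H\le1/2$, fact (F2) is the theorem of Cass, Litterer and Lyons \cite{CLL}: the size of the greedy partition has a Weibull tail of shape larger than one. See also \cite[Corollary 2 and Remark 2]{FR}. For $H>1/2$ it follows from Fernique's theorem, since $\sN\le1+\|B\|_{\alpha_0\text{-var}}^{\alpha_0}$ and $\alpha_0<2$.

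From now on $\kappa$ denotes a variable $C^{\sN}$, where the constant $C$ may change from line to line. It has all moments, and they are the same under all regular probabilities.

\begin{lemma}\label{l.flow}
We have $\varpi(0,T)+|\phi_t(0)|+|\psi_t(0)|\le\kappa$, and $|D^i\phi_t|+|D^i\psi_t|\le\kappa$ for $1\le i\le4$. Moreover, for $r\le t$,
\[
|D^i\phi_t(y)-D^i\phi_r(y)|\le\kappa(1+|y|)\varpi(r,t)^{1/\alpha_0},\qquad i=0,1,2.
\]
\end{lemma}

\begin{proof}
The $\alpha_0$-variation of $\mathbf B$ on $[0,T]$ is at most $\sN$. Each of $\phi_t$ and $\psi_t$ is a composition of at most $\sN$ maps covered by (F1). If $|D^iF|\le R^i$ for $1\le i\le4$, with $R\ge1$, then composing $F$ on the left with one such map replaces $R$ by $CR$. Induction gives the bounds on the derivatives, and likewise those at $0$. For $r,t$ in one interval of the partition, the last estimate follows from $\phi_t-\phi_r=(\phi_{r,t}-\mathrm{id})\circ\phi_r$. In general we add at most $\sN$ such increments.
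\end{proof}

\section{Transformation of the state equation}\label{s.transform}

We use the flow transformation of Doss--Sussmann type, as in \cite{CDFO}. For a smooth diffeomorphism $F$, It\^o's formula transforms coefficients by the rule
\begin{equation}\label{push}
F_*(b,\sigma)=\Big(DF\,b+\frac12\sum_jD^2F(\sigma^j,\sigma^j),\ DF\,\sigma\Big)\circ F^{-1},
\end{equation}
where $(t,u)$ are parameters. This rule respects composition. Put $(\hat b,\hat\sigma)=(\psi_t)_*(b,\sigma)$. The solution of \eqref{state} is defined by
\begin{equation}\label{Y}
X^u_t=\phi_t(Y^u_t),\qquad dY^u_t=\hat b(t,Y^u_t,u_t)\,dt+\hat\sigma(t,Y^u_t,u_t)\,dW_t,\quad Y^u_0=x_0 .
\end{equation}
For smooth $B$ this is equivalent to \eqref{state}. Under (H1)(i), $\psi_t$ is the matrix $\Gamma_t$ of \cite{ZH}, and \eqref{Y} is their transformed equation. We also put
\[
\hat h(t,y,u)=h(t,\phi_t(y),u),\qquad \hat f(t,y,u)=f(t,\phi_t(y),u),\qquad\hat\Phi=\Phi\circ\phi_T .
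\]

By (H1) and Lemma~\ref{l.flow}, the transformed coefficients satisfy the bounds in (H2) with $\kappa$ in place of the constants. Restricting to the $\cF_0$-measurable sets $\{\kappa\le R\}$, we see that \eqref{Y} has a unique solution. For a path $y$ and a $U$-valued path $w$ we also have
\begin{equation}\label{comp}
\|D^i_y\hat h(\cdot,y_\cdot,w_\cdot)\|\le\kappa(1+\|y\|)^C(1+\|\pi w\|),\qquad i=0,1,2 .
\end{equation}
For $K\le1/2$ this is just polynomial growth. For $K>1/2$, assumption (H3) and Lemma~\ref{l.flow} bound the increment over $[r,t]$ by
\[
\kappa(1+\sup|y|)^C\big(\varpi(r,t)^{1/\alpha_0}+|y_t-y_r|+|\pi w_t-\pi w_r|\big),
\]
which gives \eqref{comp} because $\alpha_0\le\alpha$.

Gronwall's lemma applied directly to \eqref{Y} would produce a factor $e^\kappa$, which need not be integrable. We therefore restart the transformation at each $\tau_k$.

\begin{lemma}\label{l.mom}
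Let $\PP$ be regular. Let $u,u'$ be $\FF$-progressive $U$-valued processes whose $\PP$-moments of every order are bounded in $t$. Let $\Psi$ solve
\begin{equation}\label{Psi}
d\Psi_t=\hat b_y(t,Y^u_t,u_t)\Psi_t\,dt+\sum_j\hat\sigma^j_y(t,Y^u_t,u_t)\Psi_t\,dW^j_t,\qquad\Psi_0=I .
\end{equation}
Then $\|Y^u\|$, $\|\Psi\|$ and $\sup_t|\Psi_t^{-1}|$ have all moments. The bounds depend on $(\PP,u)$ only through the moment bounds of $u$. For $m\ge2$,
\begin{equation}\label{stab}
\EE\sup_t|Y^u_t-Y^{u'}_t|^m\le C_m\Big(\EE\big|(b,\sigma)(\cdot,X^{u'},u)-(b,\sigma)(\cdot,X^{u'},u')\big|_2^{2m}\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\EE_0=\EE[\,\cdot\,|\cF_0]$. On $[\tau_k,\tau_{k+1}]$ the process $Y^{u,k}=\phi_{\tau_k}(Y^u)$ solves the It\^o equation with coefficients $(\phi_{\tau_k,t}^{-1})_*(b,\sigma)$. By (F1) and (H1), these have deterministic Lipschitz and linear growth constants. The usual estimate gives
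\[
\EE_0\sup_{[\tau_k,\tau_{k+1}]}|Y^{u,k}|^m\le C\,\EE_0\big[1+|Y^{u,k}_{\tau_k}|^m+|u|_2^m\big].
\]
At time $\tau_{k+1}$ we pass to $Y^{u,k+1}$ by the map $\phi_{\tau_k,\tau_{k+1}}$, whose Lipschitz and growth constants are also deterministic. By induction and Lemma~\ref{l.flow},
\[
\EE_0\sup_t|Y^u_t|^m\le\kappa\,\EE_0[1+|u|_2^m].
\]
The Cauchy--Schwarz inequality now bounds $\EE\sup_t|Y^u_t|^m$.

The same induction applies to $Y^{u,k}-Y^{u',k}$. Indeed, replacing $u'$ by $u$ changes the $k$th coefficients by at most a constant times the change in $(b,\sigma)$. Here we use that either $D^2\phi^{-1}_{\tau_k,t}=0$ or $\sigma$ is bounded. This proves \eqref{stab}.

By It\^o's formula and the spatial derivative of \eqref{push}, the matrix $\Psi^k=D\phi_{\tau_k}(Y^u)\Psi$ solves on $[\tau_k,\tau_{k+1}]$ the linearization of the equation for $Y^{u,k}$. Thus $\Psi^k$ and its inverse solve linear equations whose coefficients have deterministic bounds. At $\tau_{k+1}$ we pass to $\Psi^{k+1}$ by multiplying by a matrix that is bounded together with its inverse. The induction therefore bounds the moments of $\sup|\Psi|$ and $\sup|\Psi^{-1}|$. The bounds for $\|Y^u\|$ and $\|\Psi\|$ then follow from \eqref{Y}, \eqref{Psi}, \eqref{lep} and H\"older's inequality.
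\end{proof}

\section{The transformed system and its optimal control problem}\label{s.weak}

It is useful to let the state and the sensor have separate controls $u$ and $w$. Let both be $\FF$-progressive and $U$-valued. Suppose that the $\QQ$-moments of $u_t$ of every order are bounded in $t$, and that $\|\pi w\|<\infty$ a.s. By \eqref{interp} and \eqref{comp} we can define
\[
\rho^{u,w}=\cE\Big(\int\cK h(\cdot,X^u,w)\cdot d\zeta\Big),\qquad G^u=\hat\Phi(Y^u_T)+\int_0^T\hat f(t,Y^u_t,u_t)\,dt .
\]
Suppose that $\EE^\QQ\rho^{u,w}=1$. By Girsanov's theorem, $\PP^{u,w}=\rho^{u,w}\QQ$ is regular, and the pair formed by $W$ and $\tilde W=\zeta-\int\cK h(\cdot,X^u,w)\,dt$ is an $\FF$-Brownian motion under it. By Lemma~\ref{l.K},
\[
N_t:=Z_t-\int_0^th(r,X^u_r,w_r)\,dr=\int_0^t\mathsf k(t,r)\,d\tilde W_r .
\]
Hence $N$ is an fBm with parameter $K$ under $\PP^{u,w}$, independent of $(\cB,W)$. For $w=u$ this is the model \eqref{state}--\eqref{sensor}, and we write $\rho^u$, $\PP^u$ and $\EE^u$.

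\begin{lemma}\label{l.girs}
We have $\EE^\QQ\rho^{u,w}=1$ if $K\le1/2$, and also if $K>1/2$ and $\|\pi w\|$ is bounded by a constant. In these cases the $\PP^{u,w}$-moments of $u_t$ and $G^u$ have bounds that depend on $(u,w)$ only through the $\QQ$-moment bounds of $u$.
\end{lemma}

\begin{proof}
If $K\le1/2$ and $h$ is bounded, then $|\cK h|_2\le C$. So $\rho^{u,w}$ has mean one and uniformly bounded moments, and the claim follows from Lemma~\ref{l.mom} and H\"older's inequality.

Otherwise $U$ is bounded. Stop the density process when $\int_0^t|\cK h|^2dr$ reaches $l$. This gives a regular probability $\PP^l$. By Lemma~\ref{l.mom}, \eqref{comp} and \eqref{interp}, the $\PP^l$-mean of $|\cK h|_2^2$ is bounded uniformly in $l$. Therefore
\[
1\ge\EE^\QQ\rho^{u,w}\ge\PP^l(|\cK h|_2^2<l)\ge1-C/l .
\]
Let $l\to\infty$, and then apply Lemma~\ref{l.mom} under $\PP^{u,w}$.
\end{proof}

Let $\YY$ be any fixed subfiltration of $\FF$. The main examples are $\FF^Z$ and the filtration of the process $\xi$ in \eqref{xi}. On the reference space, neither depends on the control.

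\begin{definition}\label{d.adm}
A $\YY$-progressive $U$-valued process $u$ is \emph{admissible}, written $u\in\UU_{ad}$, if $\sup_t\EE^\QQ|u_t|^m<\infty$ for all $m$. When $K>1/2$ we also require that $\|\pi u\|<\infty$ a.s., that $\EE^\QQ\rho^u=1$, and that $\EE^u\|\pi u\|^m<\infty$ for all $m$. The cost is $J(u)=\EE^uG^u$, and an \emph{optimal} control minimizes $J$ over $\UU_{ad}$.
\end{definition}

By Lemma~\ref{l.girs}, the extra conditions hold for every control that is piecewise constant on a deterministic finite grid. If $\pi=0$, they hold for every control.

\section{The maximum principle for the partially observed system}\label{s.mp}

Fix $\bar u\in\UU_{ad}$, with states $\bar X$ and $\bar Y$. From now on $\PP=\PP^{\bar u}$, $\EE=\EE^{\bar u}$ and $G=G^{\bar u}$, and the processes $\tilde W$ and $\Psi$ correspond to $\bar u$. For $\varphi=b,\sigma,h,f$ and $v\in U$ put
\[
\bar\varphi(t)=\hat\varphi(t,\bar Y_t,\bar u_t),\qquad\delta\varphi(t)=\hat\varphi(t,\bar Y_t,v)-\bar\varphi(t).
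\]
Similarly, $\bar\varphi_y,\bar\varphi_{yy},\bar\Phi_y,\bar\Phi_{yy}$ denote derivatives of the transformed coefficients along $(\bar Y,\bar u)$.

\subsection{Adjoint equations}
The representation property is preserved by an equivalent change of measure. Hence
\begin{equation}\label{beta}
G=\EE[G|\cF_0]+\int_0^T\beta'_t\cdot dW_t+\int_0^T\beta_t\cdot d\tilde W_t,
\end{equation}
where $|\beta|_2$ has all moments. For a progressive process $x$ such that $\|x\|$ has all moments, define
\begin{align*}
\cA(x)&=\bar\Phi_y\cdot x_T+\int_0^T\big[\bar f_y\cdot x+\beta\cdot\cK(\bar h_yx)\big]dt,&
\cM(x)&=\int_0^T\cK(\bar h_yx)\cdot d\tilde W .
\end{align*}
By \eqref{interp} and \eqref{comp}, $|\cA(x)|$ is at most $\|x\|$ times a fixed variable with all moments. So $\cA(x)$ makes sense whenever $\|x\|<\infty$.

Given progressive $(\mu,\nu)$, let $x^{\mu,\nu}$ solve
\[
dx=(\bar b_yx+\mu)\,dt+\sum_j(\bar\sigma^j_yx+\nu^j)\,dW^j,\qquad x_0=0 .
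\]
Variation of constants gives
\begin{equation}\label{voc}
x^{\mu,\nu}_t=\Psi_t\int_0^t\Psi_r^{-1}\Big[\Big(\mu-\sum_j\bar\sigma^j_y\nu^j\Big)dr+\nu\,dW_r\Big].
\end{equation}
By Lemma~\ref{l.mom}, \eqref{lep} and H\"older's inequality,
\begin{equation}\label{lin}
\EE\|x^{\mu,\nu}\|^m\le C_m\big(\EE(|\mu|_1+|\nu|_2)^{2m}\big)^{1/2},\qquad m\ge2 .
\end{equation}
Thus $(\mu,\nu)\mapsto\EE\cA(x^{\mu,\nu})$ is a bounded linear functional on the progressive processes in $L^4(dt\otimes d\PP)$. The \emph{first adjoint} is the unique progressive pair $(p,q)$ in $L^{4/3}(dt\otimes d\PP)$ that represents it:
\begin{equation}\label{dual}
\EE\cA(x^{\mu,\nu})=\EE\int_0^T(p\cdot\mu+q\cdot\nu)\,dt,\qquad q\cdot\nu=\sum_jq^j\cdot\nu^j .
\end{equation}

Next define the symmetric bilinear form
\begin{equation}\label{Q}
\begin{aligned}
\cQ(x,z)={}&\bar\Phi_{yy}(x_T,z_T)+\int_0^T\big(\bar f_{yy}+p\cdot\bar b_{yy}+q\cdot\bar\sigma_{yy}\big)(x,z)\,dt\\
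&+\int_0^T\beta\cdot\cK\big(\bar h_{yy}(x,z)\big)\,dt+\cA(x)\cM(z)+\cA(z)\cM(x).
\end{aligned}
\end{equation}
It belongs to $L^{5/4}(\PP)$ when $\|x\|$ and $\|z\|$ have all moments. Let $(e_i)$ be the standard basis of $\RR^n$, and put $x^{t,i}_r=\one_{\{r\ge t\}}\Psi_r\Psi_t^{-1}e_i$. The \emph{second adjoint} is the symmetric matrix
\begin{equation}\label{P}
P_t=\EE[\mathbf Q_t|\cF_t],\qquad\mathbf Q_t=\big(\cQ(x^{t,i},x^{t,j})\big)_{i,j\le n}.
\end{equation}

Finally, the multiplier of the sensor is
\begin{equation}\label{gamma}
\gamma_t=\begin{cases}
c\,\EE\Big[\displaystyle\int_t^T(r/t)^{K-\frac12}(r-t)^{-K-\frac12}\beta_r\,dr\Big|\cF_t\Big],&K<1/2,\\[2mm]
\beta_t,&K=1/2,\\
0,&K>1/2,
\end{cases}
\end{equation}
with $c$ as in \eqref{Kneg}. For $K\le1/2$ it is the progressive projection of $\cK^*\beta$, where $\cK^*$ is the adjoint of $\cK$ in $L^2(0,T)$. In particular it lies in $L^2(dt\otimes d\PP)$. We put
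\begin{gather*}
\cH(t,y,u)=\big(p_t\cdot\hat b+q_t\cdot\hat\sigma+\gamma_t\cdot\hat h+\hat f\big)(t,y,u),\qquad\delta\cH(t)=\cH(t,\bar Y_t,v)-\cH(t,\bar Y_t,\bar u_t),\\
\cI_t(v)=\delta\cH(t)+\tfrac12\operatorname{tr}\big(\delta\sigma(t)^\top P_t\,\delta\sigma(t)\big).
\end{gather*}
The next proposition connects these definitions with the familiar backward equations.

\begin{proposition}\label{p.bsde}
If $K\le1/2$, then for some $\tilde q$ a version of $(p,q)$ solves
\begin{equation}\label{bsde1}
-dp_t=\cH_y(t,\bar Y_t,\bar u_t)\,dt-q_t\,dW_t-\tilde q_t\,d\tilde W_t,\qquad p_T=\bar\Phi_y .
\end{equation}
If $K=1/2$, put $\Xi_t=\cH_{yy}(t,\bar Y_t,\bar u_t)+\tilde q_t\bar h_y(t)+(\tilde q_t\bar h_y(t))^\top$. Then $P_T=\bar\Phi_{yy}$, and for some $Q,\tilde Q$,
\begin{equation}\label{bsde2}
\begin{aligned}
-dP={}&\Big[\bar b_y^\top P+P\bar b_y+\sum_j\big((\bar\sigma^j_y)^\top P\bar\sigma^j_y+(\bar\sigma^j_y)^\top Q^j+Q^j\bar\sigma^j_y\big)+\Xi\Big]dt\\
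&-\sum_jQ^j\,dW^j-\sum_j\tilde Q^j\,d\tilde W^j .
\end{aligned}
\end{equation}
\end{proposition}

The proof is in the appendix.

\subsection{Variation}
Fix $v\in U$, $\tau\in(0,T)$ and an event $S\in\cF_\tau$. For small $\ep>0$ let $\iota_t=\one_S\one_{[\tau,\tau+\ep)}(t)$. Let $u^\ep$ equal $v$ where $\iota=1$, and $\bar u$ elsewhere. We give the sensor the control
\[
w^\ep=u^\ep\quad\text{if }K\le\tfrac12,\qquad\qquad w^\ep=\bar u\quad\text{if }K>\tfrac12 .
\]
Write $X^\ep,Y^\ep,G^\ep$ for the states and total cost under $u^\ep$. Put
\[
\theta^\ep=\cK\big(\hat h(\cdot,Y^\ep,w^\ep)-\bar h\big),\qquad L^\ep=\frac{\rho^{u^\ep,w^\ep}}{\rho^{\bar u}}=\cE\Big(\int\theta^\ep\cdot d\tilde W\Big),\qquad\Omega_\ep=\{|\theta^\ep|_2<1\}.
\]
Restricting to $\Omega_\ep$ spares us any assumption on the moments of $L^\ep$.

\begin{proposition}\label{p.exp}
For each $v\in U$ and almost every $\tau$, the following holds for all $S\in\cF_\tau$. The variable $L^\ep G^\ep\one_{\Omega_\ep}$ is integrable, and as $\ep\to0$,
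\[
\EE[L^\ep\one_{\Omega_\ep}]=1+o(\ep^2),\qquad
\EE[L^\ep G^\ep\one_{\Omega_\ep}]=J(\bar u)+\ep\,\EE[\one_S\cI_\tau(v)]+o(\ep).
\]
\end{proposition}

This too is proved in the appendix. It shows that $\EE[\one_S\cI_\tau(v)]\ge0$ as soon as
\begin{equation}\label{key}
J(\bar u)\le\EE[L^\ep G^\ep\one_{\Omega_\ep}]+C\big(1-\EE[L^\ep\one_{\Omega_\ep}]\big)^{1/2}
\end{equation}
holds for small $\ep$, with $C$ independent of $\ep$. It remains to decide for which events $S$ optimality implies \eqref{key}.

\subsection{The maximum principle in the case of $K\in(0,1/2]$}

\begin{theorem}\label{t.main1}
Let $H\in(1/4,1)$ and assume {\rm(H1)--(H2)}. Suppose that $K\le1/2$, or that $K>1/2$ and {\rm(H3)} holds with $\pi=0$. Let $\YY$ be any subfiltration of $\FF$, and let $\bar u$ be optimal. Then for every $v\in U$,
\begin{equation}\label{mp1}
\EE\Big[\delta\cH(t)+\tfrac12\operatorname{tr}\big(\delta\sigma(t)^\top P_t\,\delta\sigma(t)\big)\,\Big|\,\cY_t\Big]\ge0\qquad\text{for a.e. }t,\ \PP\text{-a.s.}
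\end{equation}
\end{theorem}

\begin{proof}
Take $\tau$ as in Proposition~\ref{p.exp} and $S\in\cY_\tau$. Then $u^\ep\in\UU_{ad}$ and $\PP^{u^\ep}=L^\ep\PP$. By Lemma~\ref{l.girs}, $\EE L^\ep=1$ and $\EE[L^\ep|G^\ep|^2]\le C$. Optimality gives $J(\bar u)\le\EE[L^\ep G^\ep]$. Applying the Cauchy--Schwarz inequality on $\Omega_\ep^c$ gives \eqref{key}. Thus $\EE[\one_S\cI_\tau(v)]\ge0$ for all $S\in\cY_\tau$.
\end{proof}

\begin{remark}
Take $K=1/2$ and (H1)(i), and let $\rho_t$ be the density process of $\PP$. By Bayes' formula, \eqref{mp1} reads
\[
\EE^\QQ\big[\rho_t\,\delta\cH(t)+\tfrac12\operatorname{tr}\big(\delta\sigma(t)^\top(\rho_tP_t)\,\delta\sigma(t)\big)\big|\cY_t\big]\ge0 .
\]
This is the inequality of \cite[Theorem 7.4]{ZH}, where $\rho_tP_t$ plays the role of the second adjoint and $D^{-1}h$ is our $h$. The orthogonal martingales of \cite{ZH} do not appear here because the fractional paths are $\cF_0$-measurable. Conditioning the adjoints on the natural filtration of the noises does not change \eqref{mp1} when that filtration contains $\YY$. For $\YY$ one may take the filtration used in \cite{ZH}, or that of $\xi$. Adding $\cB$ to $\cY_t$ gives the version with frozen fractional paths, as in \cite[Theorem 7.8]{ZH}.
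\end{remark}

\subsection{The maximum principle in the case of $K\in(1/2,1)$}
In this subsection $K>1/2$ and $\YY=\FF^Z$. For a state process $X$ write
\[
I^{v,v'}_t(X)=\int_0^t\big[h(r,X_r,v)-h(r,X_r,v')\big]dr,\qquad v,v'\in U .
\]

\begin{definition}
A \emph{sampled policy} consists of a grid $0=t_0<\dots<t_\ell=T$, a finite set $U_0\subset U$, and Borel maps $\Pi_i$ with values in $U_0^2$. On $[t_i,t_{i+1})$ it applies the state and sensor controls $(u_i,w_i)=\Pi_i(O_i)$, where
\[
O_i=\big(Z_{t_j},\,I^{v,v'}_{t_j}(X^u)\ :\ j\le i,\ v,v'\in U_0\big).
\]
Its cost is $\EE^\QQ[\rho^{u,w}G^u]$. The policy is \emph{ordinary} if $u_i=w_i$ and this value depends only on $(Z_{t_j})_{j\le i}$.
\end{definition}

The state is constructed one interval at a time, and Lemma~\ref{l.girs} applies. Ordinary policies are admissible controls. A general sampled policy has two advantages over them: it receives noiseless information about the state, and it may set the sensor independently of the state control. Neither advantage lowers the infimum of the cost.

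\begin{proposition}\label{p.switch}
Let $K>1/2$ and assume {\rm(H1)--(H3)}. The cost of every sampled policy is a limit of costs of ordinary sampled policies.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to finitely many open-loop systems.}
The law of $(B,W,N)$ under $\PP^{u,w}$ does not depend on the policy. We may therefore compute all costs on one space carrying these noises, and $\EE$ refers to that space in this proof. For each of the finitely many deterministic sequences $a=(a_i)_{i<\ell}$, with $a_i=(u_i,w_i)\in U_0^2$, let $X^a,Z^a,O^a_i,G^a$ be the state, output, data and total cost obtained by applying $a$. Since $O_i^a$ depends only on $a_0,\dots,a_{i-1}$, the events
\[
\Omega^a=\{\Pi_i(O^a_i)=a_i\text{ for all }i\}
\]
form a partition. By locality of the It\^o integral, the controlled system coincides on $\Omega^a$ with the system driven by $a$. The cost of the policy is thus $\sum_a\EE[G^a\one_{\Omega^a}]$.

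Let $\lambda_i=\sum_a\operatorname{Law}(O^a_i)$. This finite measure does not depend on the maps $\Pi_j$. The sets with $\lambda_i$-null boundary form an algebra that generates the Borel $\sigma$-field. So the finitely valued map $\Pi_i$ can be made $\lambda_i$-a.e.\ continuous by changing it on a set of arbitrarily small $\lambda_i$-measure. The $G^a$ are integrable, so this changes the cost arbitrarily little. We may therefore assume that each $\Pi_i$ is $\lambda_i$-a.e.\ continuous.

\emph{Step 2: switching.}
Let $\eta\in(0,1)$ and $M\in\mathbb N$. Divide each $[t_i,t_{i+1})$ into $M$ equal cells. In each cell reserve disjoint subintervals, one for each $v\in U_0$, of relative length $\eta/|U_0|$. Let $E_v$ be the union of those reserved for $v$, and put $g_v=(|U_0|/\eta)\one_{E_v}$. The function $g_v$ has mean one on every cell. Hence $|g_v|_1=T$, and for fixed $\eta$ we have $g_v\to1$ weakly in $L^2(0,T)$ as $M\to\infty$.

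Given $a$, let $\tilde u^a$ equal $v$ on $E_v$, and $u_i$ on the rest of $[t_i,t_{i+1})$. Apply $\tilde u^a$ to both the state and the sensor, and call the results $\tilde X^a,\tilde Z^a,\tilde G^a$. The state control has changed on a set of measure at most $\eta T$. By \eqref{stab} and (H2),
\begin{equation}\label{close}
\sup_t|\tilde X^a_t-X^a_t|+|\tilde G^a-G^a|=O(\sqrt\eta)\qquad\text{uniformly in }M .
\end{equation}

\emph{Step 3: recovery of the data.}
Since the $g_v$ are step functions, the statistic $\tilde I_j^{v,v'}=\int_0^{t_j}(g_v-g_{v'})\,d\tilde Z^a$ uses finitely many values of $\tilde Z^a$ on $[0,t_j]$. It equals
\[
\int_0^{t_j}\big[g_v(r)h(r,\tilde X^a_r,v)-g_{v'}(r)h(r,\tilde X^a_r,v')\big]dr+\int_0^Tg\,dN,\qquad g=(g_v-g_{v'})\one_{[0,t_j]} .
\]
By \eqref{close} and $|g_v|_1=T$, replacing $\tilde X^a$ by $X^a$ changes the first integral by $O(\sqrt\eta)$, uniformly in $M$. After this replacement the integral tends a.s.\ to $I^{v,v'}_{t_j}(X^a)$ as $M\to\infty$. Because $K>1/2$, each component of the second integral has variance
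\[
K(2K-1)\int_0^T\!\!\int_0^Tg(r)g(r')|r-r'|^{2K-2}\,dr\,dr' .
\]
The function $|r|^{2K-2}$ is locally integrable, so this kernel defines a compact operator on $L^2(0,T)$. Since $g\to0$ weakly, the variance tends to zero.

Let $\eta\to0$ and $M=M(\eta)\to\infty$ sufficiently fast. Then $\tilde I^{v,v'}_j\to I^{v,v'}_{t_j}(X^a)$ in probability. Using \eqref{close} once more, we also get
\[
\tilde Z^a_{t_j}+\sum_{i<j}\big(\tilde I^{w_i,u_i}_{i+1}-\tilde I^{w_i,u_i}_i\big)\longrightarrow Z^a_{t_j}\qquad\text{in probability}.
\]
We have thus constructed estimates $\tilde O^a_i\to O^a_i$. Each $\tilde O_i^a$ is a function of $a_0,\dots,a_{i-1}$ and of finitely many values of $\tilde Z^a$ on $[0,t_i]$.

\emph{Step 4: the ordinary policy.}
At time $t_i$, compute the estimate from the observed output and the previous decisions, and apply $\Pi_i$ to it to get $a_i$. Then use the switching control of Step 2 on $[t_i,t_{i+1})$. This is an ordinary sampled policy on a finer grid. Its cost is $\sum_a\EE[\tilde G^a\one_{\tilde\Omega^a}]$, where $\tilde\Omega^a=\{\Pi_i(\tilde O^a_i)=a_i\text{ for all }i\}$. By the continuity arranged in Step 1, $\one_{\tilde\Omega^a}\to\one_{\Omega^a}$ in probability. Together with \eqref{close}, this proves that the costs converge.
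\end{proof}

We can now state the second main theorem. Define
\begin{equation}\label{Gt}
\cG_t=\cF^Z_t\vee\sigma\big(h(r,\bar X_r,v)-h(r,\bar X_r,v')\ :\ r\le t,\ v,v'\in U\big).
\end{equation}

\begin{theorem}\label{t.main2}
Let $H\in(1/4,1)$ and $K\in(1/2,1)$, and assume {\rm(H1)--(H3)}. Let $\YY=\FF^Z$, and let $\bar u\in\UU_{ad}$ be optimal. Then for every $v\in U$,
\begin{equation}\label{mp2}
\EE\Big[p_t\cdot\delta b(t)+q_t\cdot\delta\sigma(t)+\delta f(t)+\tfrac12\operatorname{tr}\big(\delta\sigma(t)^\top P_t\,\delta\sigma(t)\big)\,\Big|\,\cG_t\Big]\ge0
\end{equation}
for a.e.\ $t$, $\PP$-a.s.
\end{theorem}

\begin{proof}
Fix $v$, and take $\tau$ as in Proposition~\ref{p.exp}. Since $r\mapsto h(r,\bar X_r,v')$ is continuous, $\cG_\tau$ is generated up to null sets by the variables $Z_r$ and $I_r^{v',v''}(\bar X)$, with $r\le\tau$ and $v',v''\in U$. Consider the events
\[
S=\{O(\bar X)\in\cO\},
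\]
where $O(\bar X)$ is a finite vector of these variables and $\cO$ is a Borel set with $\QQ(O(\bar X)\in\partial\cO)=0$. They form an algebra that generates $\cG_\tau$ up to null sets. Since $\gamma=0$, it suffices to prove \eqref{key} for such $S$. Fix $S$ and $\ep$.

\emph{Step 1: approximation of $\bar u$.}
We claim that there are ordinary sampled policies $\bar u^l$ such that $|\bar u^l-\bar u|_2\to0$ in $\QQ$-probability and the variables $\|\pi\bar u^l\|$ are tight.

Sample $\bar u$ at the left endpoints of the grid formed by $0$ and the points $a+i2^{-l}$. The mean square error, averaged over $a\in[0,2^{-l})$, equals the average over $r\in[0,2^{-l})$ of
\[
\EE^\QQ\int_0^T|\bar u_t-\bar u_{(t-r)\vee0}|^2dt .
\]
This tends to zero by continuity of translations. So the sampled processes converge for suitable deterministic shifts $a=a_l$. Sampling does not increase $\|\pi\bar u\|$.

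Each sampled value $\bar u_{t_i}$ is $\cF^Z_{t_i}$-measurable. It is therefore a limit in probability of Borel functions of finitely many values of $Z$ on $[0,t_i]$, each taking finitely many values in $U$. For each $l$ choose these approximations so that, with probability at least $1-1/l$, the step process changes by at most $1/l$ in the norm $\|\cdot\|$. Refining the grid to include the times used proves the claim.

\emph{Step 2: approximation of the spike.}
By \eqref{stab}, continuity in $u$ and dominated convergence, $X^{\bar u^l}\to\bar X$ uniformly in probability. Put $S_l=\{O(X^{\bar u^l})\in\cO\}$. By the choice of $\cO$, we have $\one_{S_l}\to\one_S$ in probability.

Let $u^l$ equal $v$ on $[\tau,\tau+\ep)\times S_l$ and $\bar u^l$ elsewhere, and let $w^l=\bar u^l$. The states $X^{u^l}$ and $X^{\bar u^l}$ agree on $[0,\tau]$. Hence $(u^l,w^l)$ is a sampled policy, after enlarging the grid and the finite set $U_0$.

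We have $|u^l-u^\ep|_2\to0$ in probability. As before, $X^{u^l}\to X^\ep$ uniformly and $G^l:=G^{u^l}\to G^\ep$, both in probability. The paths
\[
h(\cdot,X^{u^l},w^l)-h(\cdot,X^\ep,\bar u)
\]
tend to zero in $L^2(0,T)$ in probability. Their norms $\|\cdot\|$ are tight, by \eqref{comp}, Lemma~\ref{l.mom} and Step 1. By \eqref{interp}, their images under $\cK$ also tend to zero in $L^2(0,T)$ in probability. Consequently
\[
\rho^l:=\rho^{u^l,w^l}\longrightarrow\rho^{u^\ep,\bar u}=\rho^{\bar u}L^\ep\qquad\text{in probability}.
\]

\emph{Step 3: passage to the limit.}
By optimality and Proposition~\ref{p.switch}, $J(\bar u)\le\EE^\QQ[\rho^lG^l]$. By Lemma~\ref{l.girs}, $\EE^\QQ\rho^l=1$ and $\EE^\QQ[\rho^l|G^l|^2]\le C^2$, with $C$ independent of $l$ and $\ep$. Thus, for any event $\Omega'$,
\[
J(\bar u)\le\EE^\QQ[\rho^lG^l\one_{\Omega'}]+C\big(1-\EE^\QQ[\rho^l\one_{\Omega'}]\big)^{1/2}.
\]
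Pass to a subsequence along which $\rho^l$ and $G^l$ converge a.s. By Egorov's theorem, $\Omega_\ep$ is, up to a null set, an increasing union of events $\Omega'$ on which $\rho^l$ and $\rho^lG^l$ converge uniformly. Letting $l\to\infty$ and then $\Omega'\uparrow\Omega_\ep$ gives \eqref{key}.
\end{proof}

\begin{remark}
If $h$ is the sum of a function of $(t,x)$ and a function of $(t,u)$, then $\cG_t=\cF^Z_t$. At the other extreme, suppose that $x\mapsto(h(t,x,v)-h(t,x,v'))_{v,v'\in U}$ is injective for each $t$. Then $\cG_t=\cF^Z_t\vee\sigma(\bar X_r:r\le t)$. In that case \eqref{mp2} is restrictive enough to prove that some problems have no optimal control, as the next example shows.
\end{remark}

\subsection{Sharpness of the threshold}
Let $T=1/2$ and $X=W$ be scalar. Thus $b=0$, $\sigma=1$ and $V_j=0$, and we may take $H=1/2$. Let $\YY=\FF^Z$ and $U=[-1,1]\times\{0,1\}$. For $u=(u',u'')$ and a parameter $\lambda>0$, put
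\[
h(x,u)=u''\tanh x,\qquad f(x,u)=(u')^2-2u'x+\lambda u'',\qquad\Phi=0 .
\]
Here $u'$ estimates the state, and $u''$ switches on the sensor at price $\lambda$. Assumptions (H1)--(H3) hold for every $K$. At $\bar u=0$ we have $\PP=\QQ$ and $G=0$, so $\gamma=0$ and $\cI_t(v)=f(W_t,v)$. Hence $\bar u=0$ satisfies \eqref{mp1} for every $K\in(0,1)$.

\begin{proposition}\label{p.example}
In this example the following holds.
\begin{enumerate}
\item[(i)] If $K\le1/2$ and $\lambda$ is large enough, then $\bar u=0$ is optimal and violates \eqref{mp2}.
\item[(ii)] If $K>1/2$, there is no optimal control, whatever the value of $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
The variable $\tanh W_t$ is one of the differences in \eqref{Gt}, so $W_t$ is $\cG_t$-measurable. Since $\delta b=\delta\sigma=0$, inequality \eqref{mp2} says that $f(W_t,v)\ge f(W_t,\bar u_t)$. Using a countable dense set of $v$, this forces $\bar u'_t=(-1)\vee W_t\wedge1$ for a.e.\ $t$. No admissible control has this property, because $Z$ and $W$ are independent under $\QQ$. Theorem~\ref{t.main2} now gives (ii).

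For (i) it remains to prove optimality. Let $u\in\UU_{ad}$ and $F_t=2u'_tW_t-(u'_t)^2$. By independence under $\QQ$,
\[
\EE^\QQ e^{F_t}=\EE^\QQ e^{(2t-1)(u'_t)^2}\le1 .
\]
Let $C_\cK$ be the norm of $\cK$ on $L^2(0,T)$. Jensen's inequality gives $\EE^u[F_t-\log\rho^u]\le\log\EE^\QQ e^{F_t}\le0$. Therefore
\[
\EE^uF_t\le\EE^u\log\rho^u=\tfrac12\EE^u|\cK h(W,u)|_2^2\le\tfrac12C_\cK^2\,\EE^u\int_0^Tu''_r\,dr .
\]
It follows that $J(u)\ge(\lambda-\frac14C_\cK^2)\,\EE^u\int_0^Tu''_r\,dr$. If $\lambda\ge C_\cK^2/4$, this is at least $0=J(0)$.
\end{proof}

\section{Appendix}

We first record the continuity of the forms $\cA$, $\cM$ and $\cQ$.

\begin{lemma}\label{l.neg}
Let $x^\ep,z^\ep$ be progressive, with $\|x^\ep\|+\|z^\ep\|=O(1)$ and $|z^\ep_T|+|z^\ep|_2=o(1)$. Then $\cA(x^\ep)$ and $\cM(x^\ep)$ are $O(1)$, $\cA(z^\ep)$ and $\cM(z^\ep)$ are $o(1)$, and $\cQ(x^\ep,z^\ep)\to0$ in $L^{5/4}(\PP)$. In particular, for $\tau<T$,
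\begin{equation}\label{cont}
\cA(x^{\tau+\ep,i})-\cA(x^{\tau,i})=o(1),\qquad\mathbf Q_{\tau+\ep}\to\mathbf Q_\tau\ \text{ in }L^{5/4}(\PP).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{comp} and admissibility, $\|\bar h_y\|$ and $\|\bar h_{yy}\|$ have all moments. So \eqref{interp} gives
\[
|\cK(\bar h_yx^\ep)|_2=O(1),\qquad|\cK(\bar h_yz^\ep)|_2+\big|\cK\big(\bar h_{yy}(x^\ep,z^\ep)\big)\big|_2=o(1).
\]
The variables $|\beta|_2,|\bar f_y|_2,|\bar f_{yy}|_2,\bar\Phi_y,\bar\Phi_{yy}$ also have all moments. With \eqref{lep}, this handles every term except those containing $p$ and $q$. These are bounded by $\kappa|(p,q)|_{4/3}\|x^\ep\||z^\ep|_4$. Here $|(p,q)|_{4/3}\in L^{4/3}(\PP)$, and $|z^\ep|_4\le\|z^\ep\|^{1/2}|z^\ep|_2^{1/2}=o(1)$. For \eqref{cont}, take $z^\ep=x^{\tau+\ep,i}-x^{\tau,i}$ and use Lemma~\ref{l.mom} and the continuity of $\Psi^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.exp}]
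Let $\tau$ be a Lebesgue point of the three Bochner integrable maps
\[
t\mapsto\delta\cH(t)\in L^1(\PP),\qquad t\mapsto\delta\sigma(t)\delta\sigma(t)^\top\in L^5(\PP),\qquad t\mapsto(p_t,q_t)\in L^{4/3}(\PP).
\]
Almost every $\tau$ has this property, and the property does not involve $S$. Write $x=Y^\ep-\bar Y$ and $\theta=\theta^\ep$. Put $\iota^0=\iota$ if $K\le1/2$, and $\iota^0=0$ otherwise.

\emph{Step 1: the variation of the state.}
All moments of $\delta b,\delta\sigma,\delta f,\delta h$ are bounded in $t$. The same is true of the corresponding differences of the original coefficients. By \eqref{stab}, $\sup|x|=O(\sqrt\ep)$. For $\varphi=b,\sigma,f$, Taylor's formula gives
\begin{equation}\label{taylor}
\hat\varphi(t,Y^\ep,u^\ep)-\bar\varphi=\bar\varphi_yx+\tfrac12\bar\varphi_{yy}(x,x)+\iota\,\delta\varphi+\iota\varphi^{(1)}+\varphi^{(2)},
\end{equation}
where
\begin{align*}
\varphi^{(1)}&=\int_0^1\big[\hat\varphi_y(t,\bar Y+ax,v)-\hat\varphi_y(t,\bar Y+ax,\bar u)\big]x\,da,\\
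\varphi^{(2)}&=\int_0^1(1-a)\big[\hat\varphi_{yy}(t,\bar Y+ax,\bar u)-\bar\varphi_{yy}\big](x,x)\,da .
\end{align*}
The same formula holds for $\hat h(t,Y^\ep,w^\ep)$ with $\iota^0$ in place of $\iota$. In all four cases,
\begin{equation}\label{rem}
\varphi^{(1)}_t=O(\sqrt\ep)\ \text{ uniformly in }t,\qquad|\varphi^{(2)}|_m=o(\ep)\ \text{ for every finite }m .
\end{equation}
For the second estimate, note that the bracket in $\varphi^{(2)}$ is bounded in every $L^m(da\otimes dt\otimes d\PP)$. It tends to zero in measure because $\hat\varphi_{yy}$ is continuous in $y$. In the same way, the second order Taylor remainder of $\hat\Phi$ is $o(\ep)$.

By \eqref{taylor} we have $x=x^{\mu,\nu}$, with
\begin{equation}\label{munu}
\mu=\iota\,\delta b+\tfrac12\bar b_{yy}(x,x)+\iota b^{(1)}+b^{(2)},\qquad
\nu=\iota\,\delta\sigma+\tfrac12\bar\sigma_{yy}(x,x)+\iota\sigma^{(1)}+\sigma^{(2)}.
\end{equation}
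Here $|\mu|_1+|\nu|_1+|\nu-\iota\,\delta\sigma|_2=O(\ep)$ and $|\iota\,\delta\sigma|_2=O(\sqrt\ep)$. So \eqref{lin} gives $\|x\|=O(\sqrt\ep)$.

We next replace the spike by a jump. Put
\[
\chi=\int_\tau^{\tau+\ep}\iota\,\delta\sigma\,dW=O(\sqrt\ep),\qquad x^*=\sum_{i=1}^n\chi_i\,x^{\tau+\ep,i}.
\]
The process $x^*$ is progressive, and $\|x^*\|=O(\sqrt\ep)$. The oscillation of $\Psi^{-1}$ on $[\tau,\tau+\ep]$ is $o(1)$. Hence \eqref{voc} gives, uniformly in $r\ge\tau+\ep$,
\[
x_r=\Psi_r\Psi_\tau^{-1}\chi+o(\sqrt\ep)=x^*_r+o(\sqrt\ep).
\]
Both processes vanish before $\tau$, and the remaining interval has length $\ep$. Therefore $|x_T-x_T^*|+|x-x^*|_2=o(\sqrt\ep)$. After division by $\sqrt\ep$, Lemma~\ref{l.neg} yields
\begin{equation}\label{jump}
\cA(x)=\sum_i\chi_i\,\cA(x^{\tau,i})+o(\sqrt\ep),\qquad\EE\cQ(x,x)=\EE\cQ(x^*,x^*)+o(\ep).
\end{equation}

\emph{Step 2: the variation of the observation drift.}
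By \eqref{comp} and $\|x\|=O(\sqrt\ep)$, we have $\|h^{(2)}\|=O(\ep)$. Together with \eqref{rem} and \eqref{interp}, this gives $|\cK h^{(2)}|_2=o(\ep)$. Recall that $\iota^0$ vanishes unless $K\le1/2$, and that $\cK$ is then bounded on $L^2$. We obtain
\begin{equation}\label{theta}
|\theta|_2=O(\sqrt\ep),\qquad\big|\theta-\cK(\bar h_yx)-\cK(\iota^0\delta h)\big|_2=O(\ep).
\end{equation}
For $K\le1/2$ we also have $|\iota\,\cK^*\beta|_2=o(1)$ by dominated convergence. So, for all $K$,
\[
\int_0^T\beta\cdot\cK(\iota^0h^{(1)})\,dt=o(\ep),\qquad\int_0^T\beta\cdot\cK(\iota^0\delta h)\,dt=o(\sqrt\ep).
\]
Define $\Delta=G^\ep-G+\int_0^T\beta\cdot\theta\,dt$. From \eqref{taylor} and the estimates above,
\begin{equation}\label{Delta}
\begin{aligned}
\Delta={}&\cA(x)+\int_0^T\big[\iota\,\delta f+\beta\cdot\cK(\iota^0\delta h)\big]dt\\
&+\frac12\Big(\bar\Phi_{yy}(x_T,x_T)+\int_0^T\big[\bar f_{yy}(x,x)+\beta\cdot\cK\big(\bar h_{yy}(x,x)\big)\big]dt\Big)+o(\ep).
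\end{aligned}
\end{equation}
In particular $\Delta=\cA(x)+o(\sqrt\ep)=O(\sqrt\ep)$.

\emph{Step 3: the likelihood.}
Let $\theta'$ equal $\theta$ until $\int_0^t|\theta|^2dr$ reaches $1$, and zero afterwards. Let $L'_t$ be the stochastic exponential of $\int\theta'\cdot d\tilde W$. It is a martingale with $\sup L'=O(1)$. On $\Omega_\ep$ we have $\theta'=\theta$ and $L'_T=L^\ep$. By \eqref{theta} and Markov's inequality, $\PP(\Omega^c_\ep)=O(\ep^m)$ for every $m$. Hence any $O(1)$ variable multiplied by $\one_{\Omega_\ep^c}$ is $O(\ep^m)$ for every $m$. This proves the integrability claim and the first expansion. It also shows that
\[
\EE[L^\ep G^\ep\one_{\Omega_\ep}]=\EE[L'_TG^\ep]+o(\ep).
\]

By \eqref{beta} and the martingale property of $L'$,
\[
\EE[(L'_T-1)G]=\EE\int_0^TL'_t\,\theta'_t\cdot\beta_t\,dt=\EE\Big[L'_T\int_0^T\theta'\cdot\beta\,dt\Big].
\]
Since $J(\bar u)=\EE G$, it follows that $\EE[L'_TG^\ep]-J(\bar u)=\EE[L'_T\Delta]+o(\ep)$.

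From $dL'=L'\theta'\cdot d\tilde W$ we get first $\sup|L'-1|=O(\sqrt\ep)$, and then, by \eqref{theta},
\[
L'_T=1+\cM(x)+R+O(\ep),\qquad R=\int_0^T\cK(\iota^0\delta h)\cdot d\tilde W=O(\sqrt\ep).
\]
Therefore
\begin{equation}\label{three}
\EE[L^\ep G^\ep\one_{\Omega_\ep}]-J(\bar u)=\EE\Delta+\EE[\cA(x)\cM(x)]+\EE[\cA(x)R]+o(\ep).
\end{equation}

We claim that $\EE[\cA(x)R]=o(\ep)$. For $K>1/2$ we have $R=0$. For $K<1/2$, Lemma~\ref{l.K} gives $R=O(\ep^{1/m_0})=o(\sqrt\ep)$. Let $K=1/2$. Then $R\chi_i$ is $O(\ep)$ and $\cF_{\tau+\ep}$-measurable. Also $\EE[R\chi_i|\cF_\tau]=0$, because $W$ and $\tilde W$ are orthogonal. By \eqref{jump},
\[
\EE[\cA(x)R]=\sum_i\EE\Big[R\chi_i\Big(\EE[\cA(x^{\tau,i})|\cF_{\tau+\ep}]-\EE[\cA(x^{\tau,i})|\cF_\tau]\Big)\Big]+o(\ep).
\]
This is $o(\ep)$ by right-continuity of $\FF$, which proves the claim.

\emph{Step 4: duality.}
Apply \eqref{dual} to \eqref{munu}. By \eqref{rem}, the terms $b^{(2)}$ and $\sigma^{(2)}$ contribute $o(\ep)$. The terms $\iota b^{(1)}$ and $\iota\sigma^{(1)}$ contribute at most
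\[
C\sqrt\ep\int_\tau^{\tau+\ep}\|(p_t,q_t)\|_{L^{4/3}(\PP)}\,dt=O(\ep^{3/2}),
\]
by the choice of $\tau$. Thus
\[
\EE\cA(x)=\EE\int_0^T\Big[\iota\,(p\cdot\delta b+q\cdot\delta\sigma)+\tfrac12\big(p\cdot\bar b_{yy}+q\cdot\bar\sigma_{yy}\big)(x,x)\Big]dt+o(\ep).
\]
By \eqref{gamma}, $\EE\int_0^T\beta\cdot\cK(\iota^0\delta h)\,dt=\EE\int_0^T\iota\,\gamma\cdot\delta h\,dt$. We insert these identities and \eqref{Delta} into \eqref{three} and compare with \eqref{Q}. The result is
\begin{equation}\label{almost}
\EE[L^\ep G^\ep\one_{\Omega_\ep}]-J(\bar u)=\EE\int_\tau^{\tau+\ep}\one_S\,\delta\cH(t)\,dt+\tfrac12\EE\cQ(x,x)+o(\ep).
\end{equation}

\emph{Step 5: the quadratic term.}
By causality, $\cK(\bar h_yx^{\tau+\ep,i})$ vanishes before time $\tau+\ep$. The $\cF_{\tau+\ep}$-measurable factors $\chi_i$ can therefore be taken out of the stochastic integral $\cM(x^*)$. It follows that $\cQ(x^*,x^*)=\chi^\top\mathbf Q_{\tau+\ep}\chi$. By \eqref{cont} and right-continuity of $\FF$, we have $\EE[\mathbf Q_{\tau+\ep}|\cF_{\tau+\ep}]\to P_\tau$ in $L^{5/4}(\PP)$. Since $|\chi|^2=O(\ep)$, \eqref{jump} and the conditional It\^o isometry give
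\[
\EE\cQ(x,x)=\EE[\chi^\top P_\tau\chi]+o(\ep)=\EE\int_\tau^{\tau+\ep}\one_S\operatorname{tr}\big(\delta\sigma(t)^\top P_\tau\,\delta\sigma(t)\big)\,dt+o(\ep).
\]
By the choice of $\tau$, the right side of \eqref{almost} equals $\ep\,\EE[\one_S\cI_\tau(v)]+o(\ep)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.bsde}]
Let $K\le1/2$, and define $p'$ by
\[
\Psi_t^\top p'_t=\EE\Big[\Psi_T^\top\bar\Phi_y+\int_t^T\Psi_r^\top\big(\bar f_y+\bar h_y^\top\gamma\big)\,dr\Big|\cF_t\Big].
\]
By martingale representation and It\^o's formula, there are $q',\tilde q$ such that $p'_T=\bar\Phi_y$ and
\[
-dp'=\Big(\bar b_y^\top p'+\sum_j(\bar\sigma^j_y)^\top q'^j+\bar f_y+\bar h_y^\top\gamma\Big)dt-q'\,dW-\tilde q\,d\tilde W .
\]
Since $\gamma\in L^2(dt\otimes d\PP)$, Lemma~\ref{l.mom} shows that $\sup|p'|$, $|q'|_2$ and $|\tilde q|_2$ lie in $L^m(\PP)$ for $m<2$. If $K=1/2$, they have all moments. For bounded $(\mu,\nu)$ and $x=x^{\mu,\nu}$, It\^o's formula for $p'\cdot x$ gives
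\[
\EE\int_0^T(p'\cdot\mu+q'\cdot\nu)\,dt=\EE\Big[\bar\Phi_y\cdot x_T+\int_0^T\big(\bar f_y+\bar h_y^\top\gamma\big)\cdot x\,dt\Big]=\EE\cA(x).
\]
By \eqref{dual}, $(p',q')=(p,q)$. This proves \eqref{bsde1}.

Now let $K=1/2$, $x=x^{t,i}$ and $z=x^{t,j}$. It\^o's formula for $p\cdot x$ on $[t,T]$ shows that $\cA(x)$ is the sum of $p_t\cdot e_i$, an integral against $W$ over $[t,T]$, and $\int_t^Tx^\top\tilde q\,d\tilde W$. Hence
\[
\EE[\cA(x)\cM(z)|\cF_t]=\EE\Big[\int_t^Tx^\top\tilde q\,\bar h_yz\,dr\Big|\cF_t\Big].
\]
Substituting this into \eqref{Q} and \eqref{P}, we obtain
\[
\Psi_t^\top P_t\Psi_t=\EE\Big[\Psi_T^\top\bar\Phi_{yy}\Psi_T+\int_t^T\Psi_r^\top\Xi_r\Psi_r\,dr\Big|\cF_t\Big].
\]
Martingale representation and It\^o's formula now give \eqref{bsde2}.
\end{proof}

\end{document}
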